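\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\eps}{\epsilon}

\title{Communication Complexity of Estimating Correlations\\ Beyond the First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold the two components of arbitrarily many iid $\rho$-correlated pairs, Gaussian or binary symmetric. Bob must estimate $\rho$ with mean squared error at most $\eps^2$, whatever its value. Hadar, Liu, Polyanskiy and Shayevitz proved that this takes $(1+o(1))/(2\eps^2)$ nats of communication, with or without interaction. We determine the interactive complexity up to an additive logarithm, and the one-way complexity up to an additive constant. They are, respectively,
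\[
\frac1{2\eps^2}-\frac{\sqrt2}{\eps}+O\Big(\ln\frac1\eps\Big)
\qquad\text{and}\qquad
\frac1{2\eps^2}-\frac1\eps+\ln\frac1\eps+O(1).
\]
One-way protocols are therefore strictly suboptimal, by $(\sqrt2-1+o(1))/\eps$ nats. Two messages of fixed length already achieve this saving. The one-way lower bound combines an inequality for the Fisher information averaged over $\rho$ with a strong data-processing inequality that has a sharp logarithmic correction.
\end{abstract}

\section{Introduction}
When a parameter affects only the dependence between two remote data sets, neither holder can learn it alone, and the attainable accuracy is set by how much they communicate. The basic example is a correlation coefficient. Alice and Bob see the two coordinates of an unlimited supply of Gaussian or binary symmetric pairs with unknown correlation $\rho$. They exchange messages, and Bob then outputs $\hat\rho$, which must satisfy $\E(\hat\rho-\rho)^2\le\eps^2$ for every $\rho\in[-1,1]$. The main theorem of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} says that $(1+o(1))/(2\eps^2)$ nats are necessary, and that one message of this size is sufficient. Tracking the errors in their arguments leaves an additive gap of order $\eps^{-4/3}$ between the two bounds. In particular, it does not show whether interaction is of any use.

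In this paper we reduce the gap to $O(\ln\frac1\eps)$ for interactive protocols, which is the order of the length of the output, and to $O(1)$ for one-way protocols. The two complexities differ in their second terms, which are $-\sqrt2/\eps$ and $-1/\eps$.

Informally, the reason is as follows. With $K$ nats, the hardest correlations are those of size about $K^{-1/4}$. If Bob's Fisher information in that range is close to $2K(1+c\rho^2)$, then an estimator that shrinks optimally towards zero has
\[
\frac{1}{\text{worst-case risk}}\approx 2K+2\sqrt{2cK}.
\]
A message that ignores Bob's data gives $c=1$. A fraction $\rho^2$ of such a message is predictable from Bob's samples. With feedback, Alice can omit that fraction and spend it on new samples, which gives $c=2$. A one-way protocol can do the same at any single $\rho$ for which it is tuned, so a bound that treats each $\rho$ separately cannot tell the two models apart. We show that a one-way protocol cannot exceed $c=1$ on average over the hard range.

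We now describe the related literature. Estimation from compressed data goes back to Zhang and Berger~\cite{ZB}; see~\cite{HA} for a survey. Hadar and Shayevitz~\cite{HS} obtained the variance $(1-\rho^2+o(1))/(2K)$ by sending the index of Alice's largest sample. In~\cite{HLPS} this index is shortened using Bob's side information when $\rho$ is roughly known, and a pilot round is proposed for learning $\rho$. Our protocols build on these ideas and on incremental Slepian--Wolf coding~\cite{Draper}. Later work has treated correlation testing in high dimension~\cite{ST}, nonparametric problems in which interaction changes the rate of convergence~\cite{Liu}, and the case of one bit from each terminal~\cite{CWY}. General bounds on Fisher information in terms of mutual information appear in~\cite{BO}. We know of no earlier result that identifies a term beyond the first in the present problem, or that separates its one-way and interactive minimax risks.

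Second-order minimax theory is classical for centralized data. The standard example is the binomial estimator of Hodges and Lehmann~\cite{HL}, and the general theory is due to Levit~\cite{Levit} and Bickel~\cite{Bickel}. There the experiment is given, whereas here it is chosen together with the estimator.

Our one-way lower bound uses tools from coding theory. One is the area theorem of M\'easson, Montanari, Richardson and Urbanke~\cite{MMRU}. Another is the link between the slope of the leave-one-out mean squared error and the influences of single observations, which Reeves and Pfister~\cite{RP} used for Reed--Muller codes. The closest relative of our averaged inequality is due to Balasubramanian, Bhandari and Kasiviswanathan~\cite[Proposition~A.3]{BBK}. They bound the prior-averaged Fisher information about the amplitude of a Gaussian channel by a weighted posterior variance. Finally, the term $\ln\frac1\eps$ is an analogue of the $\frac12\ln n$ redundancy in lossy source coding~\cite{ZYW}. We obtain it from a Berry--Esseen estimate of the kind in~\cite[Lemma~47]{PPV}.

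\textit{Organization.} Section~\ref{sec:main} gives the model and the results, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:red} reduces the upper bounds to the Gaussian source and the lower bounds to finite protocols for the binary source. Section~\ref{sec:ub} constructs the protocols. Sections~\ref{sec:lb1} and~\ref{sec:lb2} derive the one-way and interactive lower bounds from three information inequalities, which are proved in Sections~\ref{sec:avg}--\ref{sec:int}.

\section{Main results}\label{sec:main}
The model is that of~\cite{HLPS}. Alice holds $\vX=(X_1,\dots,X_n)$ and Bob holds $\vY=(Y_1,\dots,Y_n)$. The pairs $(X_i,Y_i)$ are iid, with one of the following laws for an unknown $\rho\in[-1,1]$:
\begin{enumerate}
\item Binary case: $\PP[X_i=x,Y_i=y]=(1+\rho xy)/4$ for $x,y\in\{\pm1\}$.
\item Gaussian case: $(X_i,Y_i)$ is centered normal with unit variances and covariance $\rho$.
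\end{enumerate}
The parties take turns sending messages $W_1,W_2,\dots$, starting with Alice, and the number of rounds is unlimited. Each message may be empty, and is a privately randomized function of the sender's samples and the earlier messages. The transcript is $\Pi=(W_1,W_2,\dots)$.

A \emph{scheme} consists of a sample size $n$, a protocol and an estimator $\hat\rho(\Pi,\vY)$. Its \emph{risk} is $\sup_\rho\E_\rho(\hat\rho-\rho)^2$. Its \emph{cost} is $\sup_\rho H_\rho(\Pi)$, the largest entropy of the transcript, in nats. Define
\[
K^*(\eps)=\inf\{\text{cost of a scheme with risk at most }\eps^2\}.
\]
Let $K^{*1}(\eps)$ be the same infimum over one-way schemes, in which $\Pi=W_1$. Let $K^{*2}(\eps)$ be the least total length, in nats, of a scheme with risk at most $\eps^2$ in which Bob sends one binary string of fixed length and Alice replies with another.

\begin{theorem}[Upper bounds]\label{thm:ub}
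For the Gaussian source and for the binary source, as $\eps\to0$,
\begin{align}
K^*(\eps)&\le\frac1{2\eps^2}-\frac{\sqrt2}\eps+O\Big(\ln\frac1\eps\Big),\label{ub:int}\\
K^{*1}(\eps)&\le\frac1{2\eps^2}-\frac1\eps+\ln\frac1\eps+O(1),\label{ub:one}\\
K^{*2}(\eps)&\le\frac1{2\eps^2}-\frac{\sqrt2}\eps+O\Big(\eps^{-2/3}\ln\frac1\eps\Big).\label{ub:two}
\end{align}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lb}
For the Gaussian source and for the binary source, and all $0<\eps<1/\sqrt2$,
\begin{align}
K^*(\eps)&\ge\frac1{2\eps^2}-\frac{\sqrt2}\eps+1,\label{lb:int}\\
K^{*1}(\eps)&\ge\frac1{2\eps^2}-\frac1\eps+\ln\frac1\eps-O(1).\label{lb:one}
\end{align}
\end{theorem}

Together the theorems give
\[
K^{*1}(\eps)-K^*(\eps)=\frac{\sqrt2-1}{\eps}+O\Big(\ln\frac1\eps\Big).
\]
They can also be read as expansions of the minimax risks $R^*$ and $R^{*1}$ of interactive and one-way $k$-bit protocols. Put $K=k\ln2$. The result of~\cite{HLPS} is that both $1/R^*$ and $1/R^{*1}$ equal $2K+o(K)$. Inverting the bounds above gives
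\begin{align*}
1/R^*&=2K+4\sqrt K+O(\ln K),\\
1/R^{*1}&=2K+2\sqrt{2K}-\ln K+O(1).
\end{align*}

\begin{remark}[Measure of communication]
The separation does not come from measuring communication by entropy. All the upper bounds hold for the logarithm of the number of possible transcripts, and the schemes behind~\eqref{ub:one} and~\eqref{ub:two} use binary strings of fixed length. So for small $\eps$, two fixed-length messages beat every variable-length one-way scheme.
\end{remark}

\begin{remark}[What remains open]
We do not determine the coefficient of $\ln\frac1\eps$ in $K^*(\eps)$, and we do not claim that the remainder in~\eqref{ub:two} is optimal.
\end{remark}

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural. Implied constants are absolute: they depend on neither $\rho$, nor $n$, nor the protocol. We write $X_{<i}=(X_1,\dots,X_{i-1})$, and similarly for other ranges. The vectors $Y_{-i}$ and $Y_{-ij}$ are $\vY$ with the indicated coordinates deleted. A sign with mean $t$ has entropy $\ln2-\Phi(t)$, where
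\[
\Phi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad\Phi'(t)=\artanh t .
\]

Grouping the messages by sender gives the rectangle property
\begin{equation}\label{rect}
\PP[\Pi=\pi\mid\vX=\vx,\vY=\vy]=f_\pi(\vx)g_\pi(\vy),\qquad0\le f_\pi,g_\pi\le1 .
\end{equation}
A scheme is \emph{finite} if it has boundedly many rounds and finite message alphabets. We may clip any estimator to $[-1,1]$. We may also let it use Bob's private randomness. Indeed, the law of that randomness given $(\Pi,\vY)$ does not depend on $\rho$, and averaging over it cannot increase the risk.

\subsection{The strong data-processing inequality}
Let $U$ be the uniform law on $\{\pm1\}^n$ and let $Q$ be any other law. Let $Q_s$ be obtained from $Q$ by flipping each coordinate independently with probability $(1-s)/2$. Ahlswede and G\'acs~\cite{AG} showed that
\begin{equation}\label{sdpi}
D(Q_s\|U)\le s^2D(Q\|U).
\end{equation}

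\subsection{Fisher information and the Bayesian Cram\'er--Rao inequality}
Consider a finite scheme for the binary source. The probability $p_\rho(o)$ of each value $o$ of $(\Pi,\vY)$ is a polynomial in $\rho$. It is positive on $(-1,1)$ unless it vanishes identically, in which case we discard $o$. Bob's Fisher information is
\[
J(\rho)=\sum_o\frac{(\partial_\rho p_\rho(o))^2}{p_\rho(o)}.
\]
We use the weighted form of the van Trees inequality; see~\cite{GL}.

\begin{lemma}\label{lem:vt}
Let $0<\tau\le1$, let $\lambda$ be a positive probability density on $(-\tau,\tau)$, and let $\psi$ be absolutely continuous on $[-\tau,\tau]$ with $\psi(\pm\tau)=0$. If the risk is at most $\eps^2$, then
\[
\Big(\int\psi\Big)^2\le\eps^2\int\frac{\psi^2J+\psi'^2}{\lambda}.
\]
\end{lemma}
\begin{proof}
Integration by parts gives $\int\psi=\int\sum_o(\hat\rho(o)-\rho)\,\partial_\rho(\psi p_\rho(o))\,d\rho$. Apply Cauchy--Schwarz with weight $\lambda(\rho)p_\rho(o)$. The cross term vanishes because $\sum_o\partial_\rho p_\rho(o)=0$.
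\end{proof}

\section{Reduction to finite protocols and between the sources}\label{sec:red}
Part (b) of the next lemma is the central limit reduction of~\cite{HLPS,LCV}, made uniform in $\rho$.

\begin{lemma}\label{lem:red}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] A scheme of finite cost can be replaced by a finite scheme for the same source, with no larger cost and with risk larger by at most $\eta$. A one-way scheme stays one-way.
\item[(b)] A finite Gaussian scheme can be replaced by a binary scheme with the same rounds and message alphabets, with cost and risk larger by at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $(\vX^t,\vY^t)\to(\vX,\vY)$ in law, and that for each $t$ the two marginals are those of the limit. Then
\begin{equation}\label{weak}
\E F(\vX^t)G(\vY^t)\to\E F(\vX)G(\vY)
\end{equation}
for all bounded measurable $F,G$. To see this, approximate $F$ and $G$ in $L^1$ of the marginals by bounded continuous functions. By~\eqref{rect} and~\eqref{weak}, each $\PP_\rho[\Pi=\pi]$ is continuous on $[-1,1]$.

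(a) If $\PP_\rho[\Pi=\pi]>0$ for some $\rho$, then $\PP_0[\Pi=\pi]=\E f_\pi\E g_\pi>0$. So there are countably many such $\pi$. They carry every $\PP_\rho$, because the entropy is finite. By Dini's theorem, some finite set $\mathcal T$ of transcripts has probability at least $1-\eta/4$ for all $\rho$.

Run the protocol for enough rounds to distinguish the members of $\mathcal T$. If a message would be inconsistent with all of them, replace it by an abort symbol and stop. Bob outputs $0$ after an abort, and otherwise applies the old estimator to the consistent member of $\mathcal T$. The new transcript is a function of the old one, and the two estimates agree when $\Pi\in\mathcal T$. Squared errors are at most $4$, so (a) follows.

(b) Each party sums $t$ binary samples, adds a private uniform variable on $[-1,1]$, and divides by $\sqrt t$. It then applies the increasing map that makes the result exactly standard normal. These maps tend to the identity locally uniformly. Hence, if the binary correlation is $\rho_t\to\rho$, the central limit theorem shows that the resulting pair converges in law to the Gaussian pair with correlation $\rho$.

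Run the Gaussian scheme on $n$ such pairs. The transcript probabilities and the first two moments of $\hat\rho$ are finite sums of terms as in~\eqref{weak}. They converge along every sequence $\rho_t\to\rho$ to limits that are continuous in $\rho$, so they converge uniformly. The same then holds for the entropy and the mean squared error.
\end{proof}

It therefore suffices to prove Theorem~\ref{thm:ub} with finite Gaussian schemes, and Theorem~\ref{thm:lb} for finite binary schemes.

\section{Proof of the upper bounds (Theorem~\ref{thm:ub})}\label{sec:ub}
\subsection{Blocks and the one-way scheme}
We start from the maximum scheme of~\cite{HS}. A \emph{block of order $m\ge1$} consists of $2^m$ fresh Gaussian pairs. Let $W$ be the index of Alice's largest sample in the block, written with $m$ bits, and let $a_m=\E X_W>0$. The classical expansions for normal extremes~\cite[Section~28.6]{Cramer} give
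\begin{equation}\label{ext}
a_m^2=2m\ln2-\ln m+O(1),\qquad\Var X_W=O(a_m^{-2}).
\end{equation}
In particular $a_m^2$ increases in steps of size $O(1)$. We also use the standard bounds $a_m^2\le2m\ln2$ and $\PP[|X_W-a_m|\ge t]\le2e^{-t^2/2}$.

Say that a statistic $T$ has \emph{strength $A$} if $\xi=\sqrt A\,(T-\rho)$ satisfies
\begin{equation}\label{strength}
\E\xi=0,\quad\E\xi^2=1-\rho^2+O(A^{-1}),\quad\E\xi^3=O(A^{-1/2}),\quad\E\xi^4=O(1).
\end{equation}
The \emph{statistic of a block} is $T=Y_W/a_m$, and it has strength $a_m^2$. Indeed,
\[
\xi=\rho(X_W-a_m)+\sqrt{1-\rho^2}\,Z
\]
with $Z$ an independent standard normal, and $\E|X_W-a_m|^3=O(a_m^{-1})$ by Cauchy--Schwarz. The same representation gives
\begin{equation}\label{tail}
\PP[|\xi|\ge t]\le4e^{-t^2/4}.
\end{equation}
If $T'$ and $T''$ are independent with strengths $A'$ and $A''$, then expanding the moments shows that $(A'T'+A''T'')/(A'+A'')$ has strength $A'+A''$.

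\begin{proof}[Proof of~\eqref{ub:one}]
Alice sends $W$ and Bob outputs $Y_W/(a_m+1)$. The error is $(\xi-\rho)/(a_m+1)$, so the risk is $(1+O(a_m^{-2}))/(a_m+1)^2$. Its inverse is at least $(a_m+1)^2-O(1)$. The risk is therefore below $\eps^2$ for some $m$ with $a_m^2=(\eps^{-1}-1)^2+O(1)$. By~\eqref{ext}, the length is $m\ln2=a_m^2/2+\ln\frac1\eps+O(1)$.
\end{proof}

\subsection{Two lemmas}
The first lemma lets Bob find $W$ without its last $j$ bits. Let $\mathcal B_j$ be the set of $2^j$ indices that share their first $m-j$ bits with $W$, and put
\[
\theta_j=\sqrt{2j\ln2+6\ln m}.
\]

\begin{lemma}\label{lem:dec}
With probability at least $1-m^{-2}$, we have $|Y_i|<\theta_j$ for all $1\le j\le m$ and all $i\in\mathcal B_j\setminus\{W\}$.
\end{lemma}
\begin{proof}
For $w\ne i$, symmetry among the indices other than $i$ gives
\[
\PP[W=w,\,|Y_i|\ge\theta_j]\le\frac{\PP[|Y_i|\ge\theta_j]}{2^m-1}\le\frac{2^{-j}m^{-3}}{2^m-1}.
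\]
There are $2^m(2^j-1)\le2^j(2^m-1)$ such pairs $(w,i)$ with the same first $m-j$ bits. Sum over these pairs and then over $j$.
\end{proof}

The saved bits will pay for a further block. The second lemma says how to combine the two statistics and how much to shrink the result.

\begin{lemma}\label{lem:est}
There is an absolute constant $C_0$ such that the following holds for all large $A$ and all $1\le L\le A^{2/5}$. Put $\delta=A^{-1/2}$, $\gamma=\sqrt{2-C_0L\delta}$, and
\begin{gather*}
u(t)=\frac{t^2}{1+Lt^2},\qquad h(t)=\frac{\gamma t}{1+Lt^2},\\
F(t,s)=t+u(t)(s-t)-\delta h(t).
\end{gather*}
Let $T$ have strength $A$. Let $S$ be the statistic of a fresh block whose order, and hence whose strength $B$, is a function of the earlier data. Then for all $\rho\in[-1,1]$,
\begin{equation}\label{estbound}
A\,\E\big[(F(T,S)-\rho)^2\,\mathbf 1\{B\ge Au(T)\}\big]\le1-2\sqrt2\,\delta+O(L\delta^2).
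\end{equation}
\end{lemma}
\begin{proof}
Write $q=1-u$, $v=1-\rho^2$ and $T=\rho+\delta\xi$. Then
\[
F(T,S)-\rho=\delta\,[q(T)\xi-h(T)]+u(T)(S-\rho).
\]
Given the earlier data, the last term has mean zero and variance $u(T)^2(v/B+O(B^{-2}))$. When $B\ge Au(T)$, this variance is at most $v\,u(T)\delta^2+O(\delta^4)$. So the left side of~\eqref{estbound} is at most
\[
\E\big[\xi^2q(T)^2-2\xi\,q(T)h(T)+h(T)^2+v\,u(T)\big]+O(\delta^2).
\]
On the whole real line, $u,u',u'',h,h'$ are $O(1)$ and $h''=O(\sqrt L)$. Expand the functions of $T$ to first order around $\rho$ and use~\eqref{strength}. The last display becomes
\begin{equation}\label{taylor}
v(q^2+u)+h^2-2\delta v\,(qh)'+O(L\delta^2),
\end{equation}
where all functions are now evaluated at $\rho$.

We have $u\le\frac12$, $v\le1-u$ and $h^2=\gamma^2u(1-Lu)\le\gamma^2u(1-u)$. Hence
\[
v(q^2+u)+h^2\le(1-u)(1+u+u^2-C_0L\delta u)\le1-\tfrac12C_0L\delta u.
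\]
Next,
\[
(qh)'=\gamma(1-Lu)\big[(1-u)(1-2Lu)-2u(1-Lu)\big].
\]
Since $u\le Lu\le1$, $\rho^2\le2Lu$ and $\gamma\le\sqrt2$, this gives $v(qh)'\ge\gamma-C_1Lu$ with a constant $C_1$ that does not depend on $C_0$. Take $C_0=4C_1$. Then~\eqref{taylor} is at most $1-2\gamma\delta+O(L\delta^2)$, and $\gamma=\sqrt2-O(L\delta)$.
\end{proof}

In both schemes below, the risk exceeds the bound from Lemma~\ref{lem:est} by $O(A^{-2})$ at most. Its inverse is then at least $A+2\sqrt{2A}-O(L)$. So the risk is below $\eps^2$ for a choice of the block order with
\begin{equation}\label{chooseA}
A=(\eps^{-1}-\sqrt2)^2+O(L).
\end{equation}

\subsection{The interactive scheme}
\begin{proof}[Proof of~\eqref{ub:int}]
Take a block of order $m$ with statistic $T$, and let $A=a_m^2$ and $L=1$. For $j=m,m-1,\dots,1$, Bob knows the first $m-j$ bits of $W$ and looks for an index $i\in\mathcal B_j$ with $|Y_i|\ge\theta_j$. If there is one, he takes the first such index as his guess of $W$ and tells Alice to stop. Otherwise he asks for the next bit. If he never stops, he learns $W$ and we set $j=0$.

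Let $j$ be the final value. If $j<m$, then Bob did not stop at $j+1$, so $|Y_W|<\theta_{j+1}$. If $j=m$, then $A\le\theta_{j+1}^2$. In both cases
\[
Au(T)\le\min\{Y_W^2,A\}\le\theta_{j+1}^2 .
\]
Alice now sends the full index for a fresh block, of the least order $m'$ with $a_{m'}^2\ge\theta_{j+1}^2$. Let $S$ be its statistic. Bob computes $F(T,S)$ from his guess of $W$ and clips it to $[-1,1]$. The condition $B\ge Au(T)$ always holds. By Lemma~\ref{lem:dec}, a wrong guess adds at most $4m^{-2}$ to the risk.

By~\eqref{ext}, $m'\le j+O(\ln m)$. The number of possible transcripts is therefore at most
\[
\sum_{j=0}^m2^{m-j}\,2^{j+O(\ln m)}=\exp\big(A/2+O(\ln m)\big).
\]
Now apply~\eqref{chooseA}.
\end{proof}

\subsection{Two messages of fixed length}
\begin{proof}[Proof of~\eqref{ub:two}]
For large $m$, set
\[
m_0=\lceil m^{5/6}\rceil,\quad L=m^{1/3},\quad A=a_{m_0}^2+a_m^2,\quad\Delta=\frac{12\sqrt{\ln m}}{a_{m_0}}.
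\]
Bob sends the index of his own largest sample in a block of order $m_0$. This gives Alice a statistic $T'$ of strength $a_{m_0}^2$. She clips it to $[-2,2]$ and rounds it to a multiple of $m^{-2}$. Call the result $\tilde T$, and put $r=\min\{1,(|\tilde T|-\Delta)_+\}$. Let $j$ be the largest positive integer with $\theta_j\le a_mr$, or $0$ if there is none. Then $j<m$ and $\theta_{j+1}>a_mr$. Alice's reply has three parts:
\begin{itemize}
\item the value $\tilde T$, which takes $O(\ln m)$ bits and determines the lengths of the other two parts;
\item the first $m-j$ bits of the index $W$ in a block of order $m$, whose statistic we call $T''$;
\item the full index in a block of the least order $m'$ with $a_{m'}^2\ge Au(r+2\Delta)$, whose statistic we call $S$.
\end{itemize}

The statistic $T=(a_{m_0}^2T'+a_m^2T'')/A$ has strength $A$. By~\eqref{tail}, with probability $1-O(m^{-2})$ both $T'$ and $T''$ are within $\Delta/4$ of $\rho$ and the conclusion of Lemma~\ref{lem:dec} holds. On this event $|T''|\ge r$ and $|T|\le r+2\Delta$. The first inequality gives $|Y_W|\ge\theta_j$ if $j\ge1$, so Bob recovers $W$. The second gives $B\ge Au(T)$.

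Bob computes $F(T,S)$ with $\tilde T$ in place of $T'$ and clips it. Since $|\partial_tF(t,s)|=O(1+|s|)$ and $\E S^2=O(1)$, on the event above the rounding changes his output by $O(m^{-2})$ in $L^2$. Thus~\eqref{chooseA} applies.

By~\eqref{ext}, twice the total length in nats is at most
\[
A+\big[Au(r+2\Delta)-a_m^2r^2\big]+O(\ln m).
\]
Put $z=u(r)$. The function $\sqrt u$ is $1$-Lipschitz, and $r^2=z/(1-Lz)\ge z+Lz^2$. So the bracket is at most
\[
a_{m_0}^2z+4A\Delta\sqrt z+4A\Delta^2-a_m^2Lz^2 .
\]
Pair half of the negative term with each of the first two terms and maximize over $z\ge0$. This gives the bound
\[
O\Big(\frac{m_0^2}{mL}+\frac{m\Delta^{4/3}}{L^{1/3}}+m\Delta^2\Big)=O(m^{1/3}\ln m).
\]
It holds for every value of $\tilde T$. Alice can therefore pad her reply so that the total length is a fixed number $A/2+O(m^{1/3}\ln m)$. Since $m=\Theta(\eps^{-2})$, the claim follows from~\eqref{chooseA}.
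\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:lb} (one-way case)}\label{sec:lb1}
Fix a finite one-way scheme for the binary source, and write $W$ for its message. The law of $W$ does not depend on $\rho$. We measure the message by what it reveals about $\vY$ at one reference correlation:
\[
\tau=\frac13,\qquad N=\frac{2}{\tau^2}\,I_\tau(W;\vY),
\]
where $I_\tau$ is mutual information under $\rho=\tau$. The first ingredient bounds the average Fisher information in terms of $N$.

\begin{theorem}\label{thm:avg}
Let $\alpha\ge2$, and let $\lambda$ be the probability density on $(-\tau,\tau)$ proportional to $(1-\rho^2/\tau^2)^\alpha$. Then
\[
\int J(\rho)\lambda(\rho)\,d\rho\le N\int\frac{\lambda(\rho)}{1-\rho^2}\,d\rho .
\]
\end{theorem}

Inequality~\eqref{sdpi} implies $N\le2H(W)$. The second ingredient improves on this whenever $W$ permits accurate estimation.

\begin{theorem}\label{thm:log}
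If the risk is at most $\eps^2$, then
\[
I_\tau(W;\vY)\le\tau^2\Big(H(W)-\ln\frac1\eps+O(1)\Big).
\]
\end{theorem}

These two theorems are proved in Sections~\ref{sec:avg} and~\ref{sec:log}.

\begin{proof}[Proof of~\eqref{lb:one}]
For the density in Theorem~\ref{thm:avg}, beta integrals give
\begin{gather*}
\int\rho^2\lambda=\frac{\tau^2}{2\alpha+3},\qquad
\int\rho^4\lambda\le3\Big(\int\rho^2\lambda\Big)^2,\\
\int\frac{\lambda'^2}\lambda=\frac{\alpha(2\alpha+1)}{\tau^2(\alpha-1)}\le\frac{2\alpha+6}{\tau^2}.
\end{gather*}
Also $(1-\rho^2)^{-1}\le1+\rho^2+\frac98\rho^4$ for $|\rho|\le\tau$. Choose $\alpha=2+\tau^2\sqrt N/2$. Lemma~\ref{lem:vt} with $\psi=\lambda$ and Theorem~\ref{thm:avg} yield
\[
\eps^{-2}\le(N+\sqrt N+4)+(\sqrt N+90).
\]
Either $N\ge\eps^{-2}$ or $\sqrt N\le\eps^{-1}$, so in both cases $N\ge\eps^{-2}-2\eps^{-1}-94$. By Theorem~\ref{thm:log}, $H(W)\ge N/2+\ln\frac1\eps-O(1)$, and~\eqref{lb:one} follows.
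\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:lb} (interactive case)}\label{sec:lb2}
For an interactive protocol of cost $K$, it is shown in~\cite{HLPS} that $J(\rho)\le2K/(1-|\rho|)^2$. This bound has a term linear in $|\rho|$, which would swamp the second-order term of the risk. We need a bound with the correct curvature at the origin. It is proved in Section~\ref{sec:int}.

\begin{lemma}\label{lem:int}
For every finite protocol for the binary source and all $|\rho|<1$,
\[
(1-\rho^2)^2J(\rho)\le2H_\rho(\Pi).
\]
\end{lemma}

\begin{proof}[Proof of~\eqref{lb:int}]
Consider a finite binary scheme with risk at most $\eps^2$ and cost at most $K$, where $K>0$. Let $\beta=2\sqrt K$. Let $\lambda$ be the probability density on $(-1,1)$ proportional to $(1-\rho^2)^{\beta/2-1}$, and let $\psi=(1-\rho^2)\lambda$. Then $\psi'=-\beta\rho\lambda$ and $\int\rho^2\lambda=1/(\beta+1)$. Lemmas~\ref{lem:vt} and~\ref{lem:int} give
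\[
\Big(\frac\beta{\beta+1}\Big)^2\le\eps^2\Big(2K+\frac{\beta^2}{\beta+1}\Big).
\]
Hence
\[
\eps^{-2}\le2K(1+\beta^{-1})^2+\beta+1=2K+4\sqrt K+\tfrac32\le2(\sqrt K+1)^2.
\]
So $\sqrt K\ge\frac1{\sqrt2\,\eps}-1>0$, and squaring gives~\eqref{lb:int}.
\end{proof}

\section{Proof of the averaged Fisher information inequality}\label{sec:avg}
We return to the one-way setting of Section~\ref{sec:lb1}. Define
\[
e_i=\E_\rho[X_i\mid W,Y_{-i}],\qquad M(\rho)=\sum_{i=1}^n\E_\rho e_i^2 .
\]
The function $M$ is smooth on $(-1,1)$. Replacing $\vY$ by $-\vY$ shows that it is even.

\begin{lemma}\label{lem:M}
The function $M$ is nondecreasing on $[0,1)$, and
\begin{align}
\int_0^\tau\rho M(\rho)\,d\rho&\le I_\tau(W;\vY),\label{area}\\
J(\rho)&\le\frac{M(\rho)}{1-\rho^2}+\frac\rho2M'(\rho),\qquad|\rho|<1.\label{JM}
\end{align}
\end{lemma}
\begin{proof}
Give the $i$th pair its own correlation $\rho_i$. Then $d/d\rho$ is $\sum_i\partial/\partial\rho_i$, evaluated at $\rho_1=\dots=\rho_n=\rho$. Neither $e_i$ nor the law of $(W,Y_{-i})$ depends on $\rho_i$, and
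\begin{equation}\label{cav}
\PP[X_i=x,Y_i=y\mid W,Y_{-i}]=\tfrac14(1+e_ix)(1+\rho_ixy).
\end{equation}

\emph{The area bound.} By~\eqref{cav}, $I(W;\vY)=I(W;Y_{-i})+\E\Phi(\rho_ie_i)$. For $\rho\ge0$ it follows that
\[
\frac d{d\rho}I_\rho(W;\vY)=\sum_i\E[e_i\artanh(\rho e_i)]\ge\rho M(\rho).
\]
Integrating from $0$ to $\tau$ gives~\eqref{area}.

\emph{The derivative of $M$.} For a function $G$ of $(W,\vY)$, let
\[
D_jG=\tfrac12\big(G|_{Y_j=1}-G|_{Y_j=-1}\big).
\]
Fix $i\ne j$. Given $(W,Y_{-ij})$, let $a$ and $b$ be the means of $X_i$ and $X_j$, and let $c$ be their covariance. None of these depends on $\rho_j$, and $Y_j$ has conditional mean $\rho_jb$. Bayes' rule gives
\[
e_i=a+\frac{\rho_jc\,Y_j}{1+\rho_jb\,Y_j}.
\]
Therefore
\[
D_je_i=\frac{\rho_jc}{1-\rho_j^2b^2},\qquad
\E[e_i^2\mid W,Y_{-ij}]=a^2+\frac{\rho_j^2c^2}{1-\rho_j^2b^2}.
\]
Applying $\rho_j\,\partial/\partial\rho_j$ to the second expression gives exactly $2(D_je_i)^2$. Hence
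\begin{equation}\label{Mprime}
\rho M'(\rho)=2\sum_{i\ne j}\E(D_je_i)^2\ge0 ,
\end{equation}
where the sum is over ordered pairs.

\emph{The Fisher information.} By~\eqref{cav}, the score of $(W,\vY)$ is
\[
\sum_i\frac{e_iY_i}{1+\rho e_iY_i}=\E\Big[\sum_ie_i\zeta_i\,\Big|\,W,\vY\Big],
\qquad\zeta_i=\frac{Y_i}{1+\rho X_iY_i}.
\]
Thus $J(\rho)\le\E(\sum_ie_i\zeta_i)^2$. Given $(W,\vX)$, the $Y_i$ are independent with probabilities $(1+\rho X_iy)/2$. It follows that
\[
\E[\zeta_i^2\mid W,\vX,Y_{-i}]=\frac1{1-\rho^2},\qquad
\E[\zeta_iG\mid W,\vX,Y_{-i}]=D_iG .
\]
The diagonal terms therefore sum to $M(\rho)/(1-\rho^2)$. For $i\ne j$, condition on $(W,\vX,Y_{-ij})$. Then $e_i\zeta_j$ depends only on $Y_j$ and $e_j\zeta_i$ depends only on $Y_i$, so
\[
\E[e_i\zeta_i\,e_j\zeta_j]=\E[D_je_i\,D_ie_j]\le\tfrac12\E\big[(D_je_i)^2+(D_ie_j)^2\big].
\]
Summing and using~\eqref{Mprime} proves~\eqref{JM}.
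\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Integrate~\eqref{JM} against $\lambda$ and integrate by parts:
\[
\int_{-\tau}^\tau J\lambda\le2\int_0^\tau M\kappa,\qquad
\kappa=\frac\lambda{1-\rho^2}-\frac12(\rho\lambda)'.
\]
We claim that $\kappa(\rho)/\rho$ is nonincreasing on $(0,\tau)$. We have
\[
\frac{2\kappa}\rho=\lambda g-\lambda',\qquad g(\rho)=\frac{1+\rho^2}{\rho(1-\rho^2)}\ge\frac1\rho .
\]
On $(0,\frac13)$ we have $(\ln g)'=4\rho/(1-\rho^4)-1/\rho<0$ and $\lambda'\le0$. So
\[
(\lambda g-\lambda')'\le\frac{\lambda'}\rho-\lambda''=-\rho\Big(\frac{\lambda'}\rho\Big)'\le0,
\]
because $\lambda'/\rho$ is a negative multiple of $(1-\rho^2/\tau^2)^{\alpha-1}$. This proves the claim.

Since $M$ is nondecreasing, $M$ and $\kappa/\rho$ have nonpositive covariance under the probability density $2\rho/\tau^2$ on $(0,\tau)$. That is,
\[
\int_0^\tau M\kappa\le\Big(\frac2{\tau^2}\int_0^\tau\rho M\Big)\int_0^\tau\kappa .
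\]
The first factor is at most $N$ by~\eqref{area}. The second equals $\int_0^\tau\lambda/(1-\rho^2)$.
\end{proof}

\section{Proof of the refined strong data-processing inequality}\label{sec:log}
This section proves Theorem~\ref{thm:log}. Unless stated otherwise, the correlation is $\tau=\frac13$. Define
\[
\mu_i=\E[X_i\mid W,Y_{<i}],\qquad V=\sum_{i=1}^n\mu_i^2 .
\]
We first show that every message loses $\frac12\E\ln(1+V)$ in the data-processing inequality. We then show that accurate estimation forces $V$ to be of order at least $\eps^{-2}$. The second step is needed because an entropy constraint allows a message to be empty most of the time.

\begin{lemma}\label{lem:loss}
For every message $W$,
\[
H(W)\ge\tau^{-2}I_\tau(W;\vY)+\tfrac12\E\ln(1+V)-O(1).
\]
\end{lemma}
\begin{proof}
Since $\E[Y_i\mid W,Y_{<i}]=\tau\mu_i$, the chain rule gives $I_\tau(W;\vY)=\sum_i\E\Phi(\tau\mu_i)$. For $|t|\le1$ we have $\ln\cosh t\le t^2/2-t^4/12+t^6/45$, and so
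\[
\tau^{-2}\Phi(\tau t)\le\frac{t^2}2+\frac{t^4}{96}\le t^2-\ln\cosh t .
\]
Put $\Lambda=\sum_i(\mu_iX_i-\ln\cosh\mu_i)$. Since $\E\mu_iX_i=\E\mu_i^2$, we obtain
\begin{equation}\label{ELam}
\E\Lambda\ge\tau^{-2}I_\tau(W;\vY).
\end{equation}

Fix a value $w$ of the message, and regard $\mu_i$, $V$ and $\Lambda$ as functions of $(\vx,\vy)$ with $w$ held fixed. Let $P$ be the unconditioned law of $(\vX,\vY)$, and define
\[
Q(\vx,\vy)=e^{\Lambda}P(\vx,\vy)=\prod_i\frac{e^{\mu_ix_i}}{2\cosh\mu_i}\cdot\frac{1+\tau x_iy_i}2 .
\]
Each $\mu_i$ depends only on $y_{<i}$. Summing out the pairs from the last to the first therefore shows that $Q$ is a probability measure.

Under $Q$ and given $\vY=\vy$, the $\mu_i$ are constants in $[-1,1]$. The $X_i$ are independent, with laws proportional to $e^{\mu_ix}(1+\tau xy_i)$, so their variances are bounded below by an absolute constant. Thus $\Lambda$ is conditionally a sum of independent, uniformly bounded terms, with variance at least a constant times $V$. By the Berry--Esseen theorem, it lies in any given interval of length one with conditional probability $O((1+V)^{-1/2})$.

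Let $\Lambda^+=\Lambda+\frac12\ln(1+V)$. For every real $s$,
\begin{align*}
P[\Lambda^+\ge s]&=\E_Q\big[e^{-\Lambda}\,\mathbf 1\{\Lambda^+\ge s\}\big]\\
&\le\sum_{l\ge0}e^{-s-l}\,\E_Q\Big[\sqrt{1+V}\;Q\big[\,l\le\Lambda^+-s<l+1\mid\vY\big]\Big]\\
&=O(e^{-s}).
\end{align*}
Conditioning on $W=w$ multiplies probabilities by at most $1/P_W(w)$. Hence, for $t\ge0$,
\[
\PP\Big[\Lambda^+\ge\ln\frac1{P_W(w)}+t\ \Big|\ W=w\Big]=O(e^{-t}).
\]
Integrating over $t$ and averaging over $w$ gives $\E\Lambda^+\le H(W)+O(1)$. Combine this with~\eqref{ELam}.
\end{proof}

\begin{lemma}\label{lem:V}
If the risk is at most $\eps^2$, then $\PP[V\le v]\le24\,\eps\sqrt v$ for all $v\ge1$.
\end{lemma}
\begin{proof}
The event $\mathcal E=\{V\le v\}$ is determined by $(W,\vY)$. Assume that its probability $p$ is positive. The log-density of $P_{W\vY}$ with respect to $P_W\times U$ is
\[
\imath=\sum_i\ln(1+\tau\mu_iY_i)\le\tau^2V+\tau\sum_i\mu_i(Y_i-\tau\mu_i).
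\]
On $\mathcal E$, the last sum is unchanged if its $i$th term is multiplied by $\mathbf 1\{\sum_{j\le i}\mu_j^2\le v\}$. The modified sum is a martingale with second moment at most $v$. By Cauchy--Schwarz, $\E[\imath\mid\mathcal E]\le v+\sqrt{v/p}$. Writing $\tilde P$ for the law conditioned on $\mathcal E$, we get
\[
D(\tilde P_{W\vY}\|\tilde P_W\times U)\le D(\tilde P_{W\vY}\|P_W\times U)=\E[\imath\mid\mathcal E]+\ln\frac1p\le\frac{3v}p .
\]

For $0\le r\le\tau$, obtain $\vY^{(r)}$ from $\vY$ by flipping each coordinate independently with probability $(1-r/\tau)/2$. Without conditioning, $(W,\vY^{(r)})$ has the law of Bob's data at correlation $r$. Given $\mathcal E$, the pair $(W,\vY^{(0)})$ has law $\tilde P_W\times U$.

Take $r=\tau\sqrt{p/(8v)}$, and apply~\eqref{sdpi} for each value of $W$. Given $\mathcal E$, the law of $(W,\vY^{(r)})$ has divergence at most $\frac38$ from that of $(W,\vY^{(0)})$. By Pinsker's inequality, these two conditional laws have a common part of mass at least $\frac12$. Since $\hat\rho^2+(\hat\rho-r)^2\ge r^2/2$, adding the mean squared errors at $0$ and at $r$ gives
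\[
2\eps^2\ge p\cdot\frac12\cdot\frac{r^2}2=\frac{p^2\tau^2}{32v}.
\]
This rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Lemma~\ref{lem:V} implies $\PP[1+V\le v]\le24\eps\sqrt v$ for all $v>0$. Taking $v=\eps^{-2}e^{-2t}$ gives
\[
\PP\Big[\tfrac12\ln(1+V)\le\ln\frac1\eps-t\Big]\le24e^{-t}.
\]
Integrating over $t\ge0$ yields $\frac12\E\ln(1+V)\ge\ln\frac1\eps-24$. Insert this in Lemma~\ref{lem:loss}.
\end{proof}

\section{Proof of the interactive Fisher information inequality}\label{sec:int}
It remains to prove Lemma~\ref{lem:int}. Fix $|\rho|<1$. The idea is to subtract from the score of the full data a sum of orthogonal terms, each of which has mean zero given Bob's data. We treat a single pair first and then tensorize. The conditioning used for tensorization is that of Kaspi~\cite{Kaspi} and of Barak, Braverman, Chen and Rao~\cite{BBCR}. The tilted laws below also appear in~\cite{LCV,HLPS}.

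\subsection{A single pair}
Let $P(x,y)=(1+\rho xy)/4$. For $a,b\in[-1,1]$, put $c=\rho ab$ and define
\begin{gather*}
\nu(x,y)=\frac{(1+ax)(1+by)(1+\rho xy)}{4(1+c)},\\
\sigma^2=\frac{(1-\rho^2)(1-a^2)(1-b^2)}{1-c^2}.
\end{gather*}
Let $G(x,y)=\sigma^2xy/(4\nu(x,y))$, with $G=0$ if $\sigma=0$. When $\sigma\ne0$, we have $\sum_{x,y}1/\nu(x,y)=16/\sigma^2$. So in all cases
\begin{equation}\label{G}
\E_\nu[G\mid X]=\E_\nu[G\mid Y]=0,\qquad\E_\nu[GXY]=\E_\nu G^2=\sigma^2 .
\end{equation}
Define the conditional divergences
\[
d_X=D(\nu_{X|Y}\|P_{X|Y}\mid\nu_Y),\qquad d_Y=D(\nu_{Y|X}\|P_{Y|X}\mid\nu_X).
\]

\begin{lemma}\label{lem:pair}
$1-\rho^2-\sigma^2\le2(d_X+d_Y)$.
\end{lemma}
\begin{proof}
By continuity we may assume $|a|,|b|<1$. We have $d_X=\E_\nu\ln\frac{1+aX}{1+\rho aY}$, with $\E_\nu X=\frac{a+\rho b}{1+c}$ and $\E_\nu Y=\frac{b+\rho a}{1+c}$. Therefore
\begin{align*}
(1+c)\,d_X={}&\frac{1+c}2\ln\frac{1-a^2}{1-\rho^2a^2}\\
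&+(a+\rho b)\artanh a-(b+\rho a)\artanh(\rho a).
\end{align*}
Expand in power series and add the symmetric expression for $d_Y$:
\begin{equation}\label{series}
2(d_X+d_Y)=\sum_{j\ge1}\frac{1-\rho^{2j}}j\,(a^{2j}+b^{2j})\,\frac{w_j}{1+c},
\end{equation}
where $w_j=\frac1{2j-1}-\frac c{2j+1}>0$. Replacing $a,b,\rho$ by their absolute values does not increase~\eqref{series} and does not change $\sigma^2$. So assume $a,b,\rho\ge0$.

The arithmetic--geometric mean inequality gives
\begin{gather*}
\frac{1-\rho^{2j}}j\ge(1-\rho^2)\rho^{j-1},\\
a^{2j}+b^{2j}=2(ab)^j+(a^j-b^j)^2\ge(ab)^{j-1}\big[2ab+j^2(a-b)^2\big].
\end{gather*}
Collecting powers of $c$ shows that $\sum_jc^{j-1}w_j=1$ and $\sum_jj^2c^{j-1}w_j=1/(1-c)$. Hence
\begin{align*}
2(d_X+d_Y)&\ge\frac{1-\rho^2}{1+c}\Big[2ab+\frac{(a-b)^2}{1-c}\Big]\\
&=(1-\rho^2)\,\frac{a^2+b^2-2\rho a^2b^2}{1-c^2}.
\end{align*}
Replacing $2\rho$ by the larger number $1+\rho^2$ turns the last expression into $1-\rho^2-\sigma^2$.
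\end{proof}

\subsection{Tensorization}
\begin{proof}[Proof of Lemma~\ref{lem:int}]
Let $U_i=(\Pi,X_{<i},Y_{>i})$. By~\eqref{rect}, the law of $(X_{\ge i},Y_{\le i})$ given $U_i$ is proportional to
\[
\Big[f_\pi(\vx)\prod_{j>i}(1+\rho x_jy_j)\Big]\,(1+\rho x_iy_i)\,\Big[g_\pi(\vy)\prod_{j<i}(1+\rho x_jy_j)\Big].
\]
Among the free variables, the first bracket involves only $x_{\ge i}$ and the second only $y_{\le i}$. So, given $U_i$, we have the Markov chain $X_{>i}-X_i-Y_i-Y_{<i}$. Moreover, $(X_i,Y_i)$ has a law $\nu$ of the above form, with $a,b$ depending on $U_i$.

Let $\sigma_i^2$ and $G_i=G(X_i,Y_i)$ be the corresponding random variables. By~\eqref{G} and the Markov chain,
\[
\E[G_i\mid\Pi,\vX,Y_{>i}]=0,\qquad\E[G_i\mid\Pi,X_{<i},\vY]=0 .
\]
Each $G_j$ is a function of $(\Pi,X_{\le j},Y_{\ge j})$. The first identity therefore makes $G_i$ orthogonal to $G_j$ and to $X_jY_j$ for $j>i$, and the second does the same for $j<i$. The second also gives $\E[G_i\mid\Pi,\vY]=0$.

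Put $\Sigma=\sum_i(X_iY_i-\rho)$. The score of $(\Pi,\vX,\vY)$ is $\Sigma/(1-\rho^2)$, and the score of $(\Pi,\vY)$ is its conditional expectation. By Jensen's inequality, orthogonality and~\eqref{G},
\[
(1-\rho^2)^2J(\rho)\le\E\Big(\Sigma-\sum_iG_i\Big)^2=\sum_i\E[1-\rho^2-\sigma_i^2].
\]
Average Lemma~\ref{lem:pair} over $U_i$. The right side is then at most
\[
2\sum_i\big[I(X_i;U_i\mid Y_i)+I(Y_i;U_i\mid X_i)\big].
\]
Since the pairs are independent,
\[
I(X_i;U_i\mid Y_i)\le I(X_i;\Pi,X_{<i},Y_{-i}\mid Y_i)=I(X_i;\Pi\mid X_{<i},\vY).
\]
These terms sum to $I(\vX;\Pi\mid\vY)$. In the same way, $\sum_iI(Y_i;U_i\mid X_i)\le I(\vY;\Pi\mid\vX)$. Finally,
\begin{align*}
&I(\vX;\Pi\mid\vY)+I(\vY;\Pi\mid\vX)\\
&\qquad=\sum_r\big[I(\vX;W_r\mid\vY,W_{<r})+I(\vY;W_r\mid\vX,W_{<r})\big].
\end{align*}
In each round, the term conditioned on the sender's samples is zero and the other is at most $H(W_r\mid W_{<r})$. The total is thus at most $H_\rho(\Pi)$.
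\end{proof}

\end{document}
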